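# Learning Hidden Interference from Back-off Collisions: Passive Observation Is Order-Optimal in Dense Synchronized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless network can find out which of its $n$ transmitters harm each other by injecting probes or by watching its own traffic. At a fixed load, the known guarantees for finding hidden terminals passively need an observation period exponential in the number $s$ of hidden interferers per node. They were derived for a model of CSMA/CA in which neighbors never choose the same back-off. We keep the synchronized sessions of that model, restore the finite contention window, and show that the resulting collisions act as controlled experiments. Our controller logs start slots and acknowledgments and knows the back-off distributions.

The main result concerns heavily loaded planar networks with bounded, summable interference, in which every node has order $d$ nearby contenders and a window of order $d$. Under Rayleigh fading, $O(\epsilon^{-2}d^2\log n)$ sessions determine every pairwise interference ratio to within $\epsilon$. The same estimator recovers the hidden interference graph from $O(d^2\log n)$ sessions under any monotone reception law in which each interferer always destroys at least a fixed fraction of deliveries. These bounds do not involve $s$, and each session costs $O(n^2)$ operations. In the worst case, no adaptive probing scheme based on acknowledgments does better by more than a constant factor. For irregular networks with a known carrier-sensing graph, window $W$ and no starved links, graph recovery takes $\Theta(W^{\alpha+1}\log n)$ sessions, where the constant $\alpha$ bounds the number of mutually non-adjacent neighbors of a node. Without collisions, even dense Rayleigh networks can need exponentially many sessions.

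## I. Introduction

Channel assignment, power control and scheduling all depend on knowing which access points (APs) disturb which links. The reliable way to find out is to run a link with and without a suspected interferer and compare its delivery ratios [1]. Such probing takes airtime from users. The PIE system [2] makes the comparison from ordinary traffic instead, but carrier sensing confounds it. When an AP transmits, it silences its neighbors, which in turn releases their neighbors. A change in the delivery ratio may be due to any of them.

Yang, Draper and Nowak [3] asked how passive estimation scales. They showed that order $d^2\log n$ observations are necessary and sufficient to learn a carrier-sensing graph with $n$ nodes and maximum degree $d$. For hidden interference, their upper and lower bounds both contain a further factor of order $(1-p)^{-s}$. Here $p$ is the probability that an AP has a packet, and $s$ bounds the number of hidden interferers of an AP. Their algorithm also searches through order $n^s$ sets. In a dense deployment, hidden interferers occupy an area comparable to the sensing disk, so $s$ grows in proportion to $d$. This leaves open whether observation can replace probing in dense, busy networks, where interference matters most.

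We show that it can. The analysis in [3] uses continuous back-off times. In the protocol itself back-offs are integers, and two neighbors sometimes start together. If an AP starts in the same slot as all its active neighbors, and silences nobody who would otherwise have transmitted, then it has been added to the transmission pattern while nothing else changed. That is what a probe is meant to achieve. We give weights that extract these experiments from the log exactly, and we bound how often they occur.

- **Dense planar networks** (Assumption 2). With access probabilities of order $1/d$, order $d^2\log n$ sessions suffice, for any $s$ and even in saturation (Theorem 1). Adaptive probing with acknowledgment feedback needs as many in the worst case (Theorem 2).
- **Irregular networks.** If no AP has more than $\alpha$ mutually non-adjacent neighbors and no link is starved, the minimax observation period is of order $W^{\alpha+1}\log n$ for window $W$ (Theorems 3 and 4). Every unit-disk graph has $\alpha\le5$.
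- **Arbitrary carrier-sensing graphs.** For independent traffic, a period polynomial in $W$ suffices if each link has boundedly many mutually non-adjacent hidden interferers and tolerates a few of them (Theorem 5).
- **No collisions.** With continuous back-offs, a period exponential in $d$ is necessary even for dense networks with Rayleigh fading (Theorem 6).

Apart from the window, our setting differs from [3] in three ways. The log contains start slots. Traffic may depend on the past, and losses may come from noise, fading and cumulative interference. Finally, for exact graph recovery we require an interferer to be harmful whichever other APs are active. Standard SINR models have this property (Section II-B). The lower bound of [3] uses a law in which a second interferer does no further harm, so it does not conflict with our results. An extension that tolerates collisions is mentioned in [3]. Here the collisions supply the information.

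Other work on passive inference recovers communication links from timing [4] or network structure from spectrum sensors [5]. Graph reconstruction from maximal independent set queries [6], [7] is an active counterpart of learning the carrier-sensing graph. None of these treats hidden interference through acknowledgments, and we know of no earlier bound for that problem that is polynomial in $s$ at heavy load.

Several of our tools are borrowed. The estimator is a form of inverse probability weighting [8], closest to the overlap weights of [9]. Isolating one edge through a local event in a dependent trajectory is in the spirit of Bresler, Gamarnik and Shah [10]. We also use the $\varepsilon$-net theorem [11] and a change of measure of the kind used for thresholding bandits [12].

Sets and events are written in calligraphic type, except that a fixed set of active APs is written $x$. Logarithms are natural, and $[W]=\{1,\dots,W\}$. Section II sets up the model, Section III states the theorems, and Section IV lists open questions. The proofs are in the Appendix.

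## II. Problem Formulation

### A. CSMA/CA protocol and ACK/NACK mechanism

The APs form a set $\mathcal V$ of size $n\ge2$. Two APs are adjacent in the *direct* interference graph $G_D$ if they sense each other. We write $\mathcal N_u$ for the neighbors of $u$, put $\bar{\mathcal N}_u=\mathcal N_u\cup\{u\}$, and assume $|\mathcal N_u|\le d$.

As in [3], time consists of synchronized sessions $t=1,2,\dots$. A session begins with $W\ge2$ contention slots. AP $u$ holds a counter $T_u\in[W]\cup\{\infty\}$, where $\infty$ means that it has no packet. If $T_u$ is finite, then $u$ starts transmitting in slot $T_u$ unless a neighbor started in a strictly earlier slot. Neighbors that start in the same slot *collide*, and both transmit.

Let $\sigma_u$ be the start slot of $u$, with $\sigma_u=\infty$ if $u$ stays silent. Let $\mathcal X$ be the set of active APs and $X_u$ the indicator of $u\in\mathcal X$. We set $Y_j=1$ if $j$ transmits and receives an ACK, and $Y_j=0$ otherwise. The session index is omitted when it is clear.

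### B. Interference Graph

The *reception law* $f_j(x)$ is the probability that $Y_j=1$ when the active set is $x$. It is fixed and unknown. It vanishes when $j\notin x$, satisfies $f_j(\{j\})>0$, and is monotone: $f_j(x\cup\{i\})\le f_j(x)$ for $i\ne j$.

**Definition 1.** For $i\ne j$, let $\mathcal I_{ij}\subseteq[0,1]$ be the smallest interval containing all the *interference ratios*

$$
f_j(x\cup\{i\})/f_j(x),\qquad i\notin x,\quad f_j(x)>0 .
$$

An estimate $\hat r_{ij}$ is *$\epsilon$-accurate* if it lies within $\epsilon$ of $\mathcal I_{ij}$. The network is *$p_{\min}$-separated* if every non-adjacent pair has either $\mathcal I_{ij}=\{1\}$ or $\mathcal I_{ij}\subseteq[0,1-p_{\min}]$. Pairs of the second kind are the directed edges of the *hidden* interference graph $G_H$. The set of hidden interferers of $j$ is denoted $\mathcal S_j$.

In a separated network, thresholding $(p_{\min}/3)$-accurate estimates at $1-p_{\min}/2$ gives $G_H$.

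To interpret the definition, consider the SINR model. A packet of $j$ is delivered if

$$
P_{jj}\ge\beta\Big(N_0+\sum_{u\in x\setminus\{j\}}P_{uj}\Big),
$$

where the received powers $P_{uj}$ are independent and $\beta,N_0$ are constants. Under Rayleigh fading $P_{jj}$ is exponential, which gives the well-known product form

$$
f_j(x)=f_j(\{j\})\prod_{i\in x\setminus\{j\}}r_{ij},\qquad j\in x. \tag{1}
$$

We call (1) a *Rayleigh law*. For such a law $\mathcal I_{ij}=\{r_{ij}\}$, so accuracy means $|\hat r_{ij}-r_{ij}|\le\epsilon$.

More generally, suppose $F(y)=\mathbb P(P_{jj}\ge y)$ is log-concave. This covers Nakagami fading with parameter at least 1 and the absence of fading. Then $F(y+y')/F(y)$ is nonincreasing in $y$ for $y'\ge0$. Conditioning on the interfering powers shows that $\max\mathcal I_{ij}=f_j(\{i,j\})/f_j(\{j\})$. So an AP that destroys a fraction $p_{\min}$ of the deliveries in isolation, as assumed in [3], destroys at least that fraction in every context.

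### C. Inference Problem and Algorithm

A central controller records the start slots and ACKs of $k$ sessions. It does not know the positions of the APs and does not influence their transmissions.

To estimate $G_D$, we adapt the elimination rule of [3]. The estimate $\hat G_D$ contains every pair that has never been seen active with *different* start slots.

To measure the effect of $i$ on $j$, we compare deliveries of $j$ with $i$ active and with $i$ silent. We weight the sessions so that the set of other active APs has the same distribution in both groups. A session with $i$ silent counts only if $i$ could have joined without displacing an active AP. A session with $i$ active is discounted by the probability that $i$ displaced nobody.

### D. Statistical Model

Let $(\mathcal F_t)$ be a filtration to which the log is adapted. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation in session $t$ given $\mathcal F_{t-1}$.

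**Assumption 1.** In every session:

1. Under $\mathbb P_t$ the counters are independent. The probabilities $\mu_u(w)=\mathbb P_t(T_u=w)$ are nonincreasing in $w\in[W]$ and are known to the controller.
2. Given $\mathcal F_{t-1}$ and the counters, $Y_j=1$ with probability $f_j(\mathcal X)$.

We put

$$
p_u=\mathbb P_t(T_u<\infty),\qquad q_u=\mu_u(1),\qquad \bar\mu_u(w)=\mathbb P_t(T_u>w).
$$

The *uniform protocol* has $\mu_u(w)=p_u/W$. The traffic model of [3] is $p_u=p$, and *saturation* is $p_u=1$. Assumption 1 also allows coupled queues, and windows that react to past losses, provided that counters are redrawn in each session and the controller knows the queue states and windows. It requires no stationarity or mixing.

The next assumption defines the networks we call *dense*. Among the upper bounds, only Theorem 1 uses it.

**Assumption 2.** The APs have positions $z_u\in\mathbb R^2$. There are constants $R\ge1$, $c,C>0$, $\eta>2$, a positive nonincreasing function $\phi$, and a number $q>0$ such that:

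1. APs at distance at most $1$ are adjacent, and APs at distance more than $R$ are not. Other pairs are unrestricted.
2. In every session, $q\le\mu_u(2)\le q_u\le1/2$ for all $u$. Moreover, for all APs $u$ and $i$, possibly equal,
$$
\sum_{v\ne i:\ |z_v-z_u|\le1}q_v\ge c,\qquad \sum_{v:\ |z_v-z_u|\le1}q_v\le C .
$$
3. Whenever $j\in x$, we have $f_j(x)\ge\phi\big(\sum_{u\in x}(1+|z_u-z_j|)^{-\eta}\big)$.

Part 3 holds under Rayleigh fading if mean signal powers are bounded below and $\mathbb EP_{uj}=O((1+|z_u-z_j|)^{-\eta})$.

Part 2 says that the windows match the local contention. The basic example is the uniform protocol with $W=d+1$ and $p_u\ge p$, where every AP has at least $c'W$ others within unit distance. Then $c=c'p$, $C=1$ and $q=p/(d+1)$.

## III. Main Results

Sections III-A and III-B give matching bounds for dense networks, and Sections III-C and III-D do so for irregular networks. Section III-E treats arbitrary graphs, and Section III-F shows that collisions are needed. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

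### A. An Upper Bound for Dense Networks

Let $\tau_u=\min\{W,\min_{v\in\mathcal N_u}\sigma_v\}$, and define $\tau_u^{-i}$ in the same way with $i$ left out of $\mathcal N_u$. Let $\mathcal O_i$ be the set of slots $w\in[W]$ such that every active neighbor of $i$ started in slot $w$. In particular, $\mathcal O_i=[W]$ if $i$ has no active neighbor. Define

$$
a_i=X_i\,\bar\mu_i(\tau_i)\prod_{u\in\mathcal N_i\setminus\mathcal X}\frac{\bar\mu_u(\tau_u^{-i})}{\bar\mu_u(\tau_u)},
\qquad
b_i=(1-X_i)\sum_{w\in\mathcal O_i}\mu_i(w), \tag{2}
$$

with $0/0=0$. Both weights lie in $[0,1]$. Our estimator is

$$
\hat r_{ij}=\frac{\sum_{t\le k}a_i(t)Y_j(t)}{\sum_{t\le k}b_i(t)Y_j(t)}, \tag{3}
$$

set to $1$ if the denominator vanishes. If $G_D$ is unknown, we use $\hat G_D$ in (2). All the $\tau_u^{-i}$ can be read from the two earliest starts in each neighborhood, so the computation takes $O(kn^2)$ operations.

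**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $K$, depending only on $R,c,C,\eta,\phi$, with the following property. If*

$$
k\ge\frac{K}{q^2\epsilon^2}\log\frac n\delta ,
$$

*then with probability at least $1-\delta$ we have $\hat G_D=G_D$ and every $\hat r_{ij}$ is $\epsilon$-accurate. In particular, in a $p_{\min}$-separated network the choice $\epsilon=p_{\min}/3$ recovers $G_H$.*

The proof is in Appendix B. With probability bounded away from zero, the other APs that start in the first slot are heard throughout the neighborhood of $i$. Whether $i$ joins them is then a coin toss that affects no other transmitter.

**Remark:** In the basic example with fixed $p$ and $c'$, the period is $O(\epsilon^{-2}d^2\log(n/\delta))$. For fixed $p_{\min}$, hidden interference therefore costs the same order of observation as direct interference.

**Remark:** Part 2 of Assumption 2 can be met on very uneven placements by a static choice of windows. Suppose only that $p_u\ge p$ and that every AP has another within unit distance. Select a maximal set of APs at mutual distances greater than 1, and a second such set among the remaining APs. For each member of the first set, also select one other AP within unit distance. Give the selected APs window 2 and all others window $d+1$. The unit disk around any AP contains at least two selected APs, and boundedly many by packing. Part 2 then holds with $q=p/(d+1)$, $c=p/2$ and an absolute constant $C$.

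### B. A Minimax Lower Bound for Active Probing

An *active scheme* chooses the set $\mathcal X(t)$ in each of $k$ sessions and observes the ACKs. It may randomize, adapt to earlier feedback and ignore carrier sensing. Passive observation is a special case, since an active scheme can simulate the protocol.

**Theorem 2.** *Let $d\ge1$ and $\epsilon\le1/2$, and let $n$ be a multiple of $2(d+1)$. There is a family of networks with Rayleigh laws and a common known $G_D$ of degree $d$, with the following properties. Under the saturated uniform protocol with $W=d+1$, each member satisfies Assumption 2 with $q=1/(d+1)$ and with $R,c,C,\eta,\phi$ independent of $n,d,\epsilon$. Any active scheme that, on every member, estimates all $r_{ij}$ with error less than $\epsilon/2$ with probability at least $1/2$ must have*

$$
k\ge\frac{(d+1)^2}{8\epsilon^2}\log\frac n4 .
$$

*For $\epsilon=1/2$, the same bound applies to recovering $G_H$.*

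The proof is in Appendix C. A prober would like to test many pairs at once, but switching on many nearby APs makes almost all their packets fail. Each region therefore yields a bounded amount of information per session, to be shared among about $d^2$ pairs.

**Remark:** Theorems 1 and 2 agree in $d$, $n$ and $\epsilon$. Over dense networks, full control of the transmitters improves the minimax observation period by at most a constant factor.

### C. An Upper Bound for Irregular Networks

We now drop Assumption 2. Let $\alpha\ge1$ bound the number of pairwise non-adjacent neighbors of any AP. We may take $\alpha=5$ for every unit-disk graph, and $\alpha=\lfloor(2R+1)^2\rfloor$ whenever part 1 of Assumption 2 holds.

With unrestricted traffic, a guarantee must depend on the traffic that actually occurs. We count the deliveries of $j$ during which $i$ was silent, weighted by the probability that $i$ had a packet:

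$$
N_{ij}(k)=\sum_{t\le k}p_i(t)\,(1-X_i(t))\,Y_j(t).
$$

Call the pair $(i,j)$ *$\rho$-served* if $\mathbb E_t[p_i(1-X_i)Y_j]\ge\rho/W$ in every session. By "no link is starved" we mean that this holds for all non-adjacent pairs with a constant $\rho$.

**Theorem 3.** *Suppose Assumption 1 holds and $G_D$ is known. Put $L=\log(6n^2/\delta)$. With probability at least $1-\delta$, both statements below hold for all $k$ and all $i\neq j$.*

1. *If $N_{ij}(k)\ge130\,\alpha W^{\alpha}L/\epsilon^2$, then $\hat r_{ij}$ is $\epsilon$-accurate.*
2. *If $(i,j)$ is $\rho$-served and $k\ge64\,\alpha W^{\alpha+1}L/(\rho\epsilon^2)$, then $\hat r_{ij}$ is $\epsilon$-accurate.*

The proof is in Appendix D. The active neighbors of $i$ belong to at most $\alpha$ groups of colliding APs. Moving these groups to a common earlier slot preserves the active set and does not lower the probability. Hence every pattern that occurs at all also occurs, at a polynomial cost, in a form that $i$ can join.

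**Remark:** Under the uniform protocol with $W\ge d+1$ and $p_u\ge p$, the graph $G_D$ need not be known. By (8) in Appendix B, it is learned in $O(W^2p^{-2}\log(n/\delta))$ sessions.

**Remark:** The weights are also useful for laws that are not separated. Consider the uniform protocol with $p_u=p$. Let $\gamma_{ij}=\mathbb E[f_j(\mathcal X)-f_j(\mathcal X\cup\{i\})]$ be the throughput that $j$ would lose if $i$ were added to every pattern. Lemmas 1 and 2 of Appendix A give

$$
\mathbb E[(b_i-a_i)Y_j]\ge p\,\gamma_{ij}/(\alpha W^\alpha),
$$

and the left side is zero if $\mathcal I_{ij}=\{1\}$. By Hoeffding's inequality, $O((\alpha W^\alpha/(p\gamma))^2\log(n/\delta))$ sessions distinguish all pairs with $\gamma_{ij}\ge\gamma$ from all harmless pairs, under any monotone law.

### D. A Minimax Lower Bound for Irregular Networks

**Theorem 4.** *Let $1\le\alpha<W$ and $p_{\min}\le1/2$. Let $n=M+\alpha+1$, where $M$ is a positive multiple of $W$. There is a family of $p_{\min}$-separated networks with a common known $G_D$, in which degrees are less than $W$ and no AP has more than $\alpha$ pairwise non-adjacent neighbors, such that under the saturated uniform protocol:*

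1. *every non-adjacent pair is $(4^{-\alpha}/12)$-served;*
2. *any passive estimator that recovers $G_H$ with probability at least $1/2$ on every member needs*
$$
k\ge\frac{W^{\alpha+1}}{4p_{\min}^2}\log\frac M4 .
$$

Appendix E builds laws that differ observably only when an AP collides with $\alpha$ mutually non-adjacent neighbors at once.

**Remark:** For fixed $\alpha$ and fixed $\rho\le4^{-\alpha}/12$, Theorems 3 and 4 give the minimax period $\Theta(W^{\alpha+1}p_{\min}^{-2}\log n)$. The graph in Theorem 4 is a unit-disk graph when $\alpha\le5$. Over all unit-disk graphs and separated laws, with $W=d+1$, the exponent of $d$ is therefore exactly 6.

### E. An Upper Bound for Arbitrary $G_D$

When $\alpha$ is unbounded, we can use the structure of the hidden interferers instead.

**Theorem 5.** *Let $G_D$ be any known graph of maximum degree $d$. Suppose Assumption 1 holds for the uniform protocol with $W\ge d+1$ and $p_u=p\in(0,1)$, and that the network is $p_{\min}$-separated. Suppose also that, for every $j$:*

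- *at most $\kappa$ members of $\mathcal S_j$ are pairwise non-adjacent;*
- *$f_j(x)\ge f_{\min}>0$ whenever $x$ consists of $j$ and at most $2\kappa$ members of $\mathcal S_j$.*

*Then, given these parameters, $G_H$ can be recovered with probability at least $1-\delta$ from $k=O(W^{2\kappa+2}\log(n/\delta))$ sessions in time $O(kn^{2\kappa+2})$. The constants depend only on $\kappa,f_{\min},p_{\min},p$.*

The algorithm in Appendix F searches for a few APs whose early start settles the activity of all the interferers of $j$.

**Remark:** Here $s$ can be as large as $\kappa(d+1)$. For a separated Rayleigh law, both conditions follow if each link succeeds with probability at least $f_0$ in every collision-free pattern in which it is active. Indeed, we may then take $\kappa=\lfloor p_{\min}^{-1}\log(1/f_0)\rfloor$ and $f_{\min}=f_0^{2\kappa+1}$.

### F. A Lower Bound without Collisions

**Theorem 6.** *Suppose back-offs are continuous, as in [3], and each AP has a packet independently with probability $p\in(0,1]$ in each session. There are two $(1/2)$-separated Rayleigh networks with the same $G_D$ of degree $d$ and different $G_H$, such that identifying either one with probability at least $3/4$ requires*

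$$
k\ge\tfrac14(1-p)^{-(d+1)},
$$

*even if all queue states and back-offs are observed. For $p=1$ no finite $k$ suffices. Under the uniform protocol with $W=d+1$, both networks satisfy Assumption 2 with $q=p/(d+1)$ and the other parameters depending only on $p$.*

The reason, made precise in Appendix G, is that a busy clique without collisions always has exactly one transmitter. Its effect on a link looks like constant noise.

## IV. Conclusions

In synchronized CSMA/CA, back-off collisions supply the experiments that passive estimation otherwise lacks. In dense networks, a weighted ratio of ACK counts attains the minimax rate of unrestricted ACK-based probing. In irregular networks without starved links, the optimal exponent is one more than the number of mutually non-adjacent neighbors an AP can have.

We have not optimized the constant in Theorem 1, and our proofs do not cover asynchronous operation. The laws in Theorem 4 are not of the form (1), so it remains open whether Rayleigh fading permits the rate $d^2\log n$ on every unit-disk graph with a common window.

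## Appendix

### A. Three Lemmas

Call a start vector $\sigma$ *feasible* if adjacent active APs have equal start slots. Only feasible vectors occur. A feasible $\sigma$ with active set $x$ occurs exactly when $T_u=\sigma_u$ for all $u\in x$ and $T_u>\tau_u(\sigma)$ for all $u\notin x$. Necessity is the protocol rule, and sufficiency follows by induction over the slots. Therefore

$$
\mathbb P_t(\sigma)=\prod_{u\in x}\mu_u(\sigma_u)\prod_{u\notin x}\bar\mu_u(\tau_u(\sigma)). \tag{4}
$$

In this appendix the weights (2) are computed with the true $G_D$.

**Lemma 1.** *For every set $x$ with $i\notin x$,*

$$
\mathbb E_t\big[a_i\mathbf 1\{\mathcal X=x\cup\{i\}\}\big]=\mathbb E_t\big[b_i\mathbf 1\{\mathcal X=x\}\big].
$$

**Proof:** Let $\sigma$ be feasible with active set $x$, and let $w\in\mathcal O_i(\sigma)$. Let $\sigma'$ be obtained by setting $\sigma_i=w$. The map $(\sigma,w)\mapsto\sigma'$ is a bijection onto the feasible vectors with active set $x\cup\{i\}$.

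For $u\notin\mathcal N_i$, including $u=i$, we have $\tau_u(\sigma')=\tau_u(\sigma)$. For $u\in\mathcal N_i$ we have $\tau_u^{-i}(\sigma')=\tau_u(\sigma)$. Comparing the factors in (4) gives

$$
\mathbb P_t(\sigma')\,a_i(\sigma')=\mathbb P_t(\sigma)\,\mu_i(w).
$$

If a denominator in $a_i(\sigma')$ vanishes, so does its numerator, and both sides are zero. Summing over $(\sigma,w)$ proves the lemma. ∎

**Lemma 2.** *If $i$ has at most $\alpha$ pairwise non-adjacent neighbors, then for every $x$ with $i\notin x$,*

$$
\mathbb E_t\big[b_i\mathbf 1\{\mathcal X=x\}\big]\ge\frac{p_i}{\alpha W^\alpha}\,\mathbb P_t(\mathcal X=x).
$$

**Proof:** A feasible vector with active set $x$ assigns one slot to each connected component of the subgraph induced by $x$. The probability (4) is nonincreasing in each of these slots, because $\mu_u$ and $\bar\mu_u$ are nonincreasing and $\tau_u$ is nondecreasing.

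Let $m$ be the number of components that meet $\mathcal N_i$. Choosing one neighbor of $i$ from each shows that $m\le\alpha$. If $m=0$, then $b_i=p_i$ and the claim follows.

Otherwise, fix the slots of all the other components. Let $\psi(w)$ be the value of (4) when the $m$ components all have slot $w$. At most $mW^{m-1}$ assignments to these components have minimum $w$, and each has probability at most $\psi(w)$. The total probability of all assignments is thus at most $\alpha W^{\alpha-1}\sum_w\psi(w)$.

When all $m$ slots equal $w$, we have $b_i=\mu_i(w)$. Both $\mu_i$ and $\psi$ are nonincreasing, so Chebyshev's sum inequality gives

$$
\sum_w\mu_i(w)\psi(w)\ge\frac{p_i}{W}\sum_w\psi(w).
$$

Combine the two bounds and sum over the slots of the other components. ∎

We next record a standard martingale bound. Let $U(k)$ be the sum of the first $k$ terms of an adapted sequence in $[0,1]$, and let $\bar U(k)$ be the sum of their conditional means. Fix $\lambda\in(0,1]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\lambda(U-\bar U)-\lambda^2\bar U)$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-L}$,

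$$
|U(k)-\bar U(k)|\le\lambda\bar U(k)+L/\lambda\quad\text{for all }k. \tag{5}
$$

**Lemma 3.** *Let $L>0$. With probability at least $1-4n^2e^{-L}$, the estimate $\hat r_{ij}$ is $\epsilon$-accurate for all $i\ne j$ and all $k$ such that*

$$
\sum_{t\le k}\mathbb E_t[b_iY_j]\ge64L/\epsilon^2. \tag{6}
$$

**Proof:** Let $A$ and $B$ be the numerator and denominator of (3). For $i\notin x$, put $h_t(x)=\mathbb E_t[b_i\mathbf 1\{\mathcal X=x\}]$. By Assumption 1 and Lemma 1,

$$
\mathbb E_t[a_iY_j]=\sum_x h_t(x)f_j(x\cup\{i\}),\qquad \mathbb E_t[b_iY_j]=\sum_x h_t(x)f_j(x).
$$

Hence $r=\bar A/\bar B$ lies in $\mathcal I_{ij}$, and in particular $\bar A\le\bar B$.

Apply (5) with $\lambda=\epsilon/8$ to $A$ and $B$ for every pair. Condition (6) says that $L/\lambda\le\lambda\bar B$. So $|A-\bar A|$ and $|B-\bar B|$ are both at most $2\lambda\bar B$. It follows that $B\ge\frac34\bar B$ and $|A-rB|\le4\lambda\bar B$. Thus $|\hat r_{ij}-r|\le16\lambda/3\le\epsilon$. ∎

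### B. Proof of Theorem 1

*1) Preliminary bounds.* Tile the plane with squares of side $1/2$. The APs in one square form a clique, and their $q_u$ sum to at most $C$. Consequently the $q_u$ in any disk of radius $R+1$ sum to at most $C_1=C(4R+6)^2$.

If $u$ collides, then $T_u$ equals the first slot in which a neighbor would start if $u$ were absent. That slot depends only on the other counters. So $u$ collides with probability at most $q_u$, even conditionally on the other counters. If a clique $\mathcal C$ has two or more active members, all of them collide. Hence

$$
|\mathcal X\cap\mathcal C|\le1+|\{u\in\mathcal C:u\text{ collides}\}|. \tag{7}
$$

*2) The direct graph.* An edge of $G_D$ is never eliminated. A non-adjacent pair $u,v$ is eliminated if $T_u=1$, $T_v=2$ and no neighbor of $v$ has counter 1. Given the past, this has probability

$$
q_u\,\mu_v(2)\prod_{v'\in\mathcal N_v}(1-q_{v'}). \tag{8}
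$$

Since $1-y\ge4^{-y}$ on $[0,1/2]$, this is at least $4^{-C_1}q^2$. Therefore

$$
\mathbb P(\hat G_D\ne G_D)\le n^2\exp(-4^{-C_1}q^2k).
$$

*3) Covering a neighborhood in the first slot.* Fix a session and $i\neq j$, and let $\mathcal Z=\{v:T_v=1\}$. Let $\mathcal A$ be the event that every $u\in\bar{\mathcal N}_i$ is within unit distance of a member of $\mathcal Z\setminus\{i\}$. We claim that $\mathbb P_t(\mathcal A)\ge\theta$ for some $\theta=\theta(R,c,C)>0$.

Disks in the plane have VC dimension 3. The $\varepsilon$-net theorem [11] therefore gives an integer $m$, depending only on $c/C_1$, with the following property. For any finitely supported probability measure on the plane, with probability at least $1/2$, a set of $m$ independent samples meets every closed disk of measure at least $c/C_1$.

Let $\mathcal U$ be the set of APs other than $i$ within distance $R+1$ of $z_i$. Put $\Lambda=\sum_{v\in\mathcal U}q_v$, so that $c\le\Lambda\le C_1$. Draw a Poisson$(\Lambda)$ number of independent samples from the distribution $q_v/\Lambda$ on $\mathcal U$. Each $v$ is sampled, independently of the others, with probability $1-e^{-q_v}\le q_v$. The sampled set can thus be coupled to lie inside $\mathcal Z\cap\mathcal U$.

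By Assumption 2, the unit disk around each $u\in\bar{\mathcal N}_i$ has measure at least $c/C_1$. Since $\Lambda\ge c$, at least $m$ samples are drawn with probability at least $e^{-c}c^m/m!$. The claim follows with $\theta=e^{-c}c^m/(2\,m!)$.

*4) Delivery during the experiment.* Condition further on $\{T_j=1,\ T_i>1\}$, an event of probability at least $q/2$. The event $\mathcal A$ does not depend on $T_i$ and is increasing in $\mathcal Z$. Its conditional probability is therefore still at least $\theta$.

By (7), the conditional expected number of active APs in each square is at most $C+3$, where 2 has been added for $i$ and $j$. Put

$$
J=\sum_{u\in\mathcal X}(1+|z_u-z_j|)^{-\eta}.
$$

There are $O(\ell+1)$ squares at distance between $\ell$ and $\ell+1$ from $z_j$, and $\eta>2$. So $J$ has conditional mean at most some $C_2=C_2(C,\eta)$. By Markov's inequality, $\mathcal A\cap\{J\le2C_2/\theta\}$ has conditional probability at least $\theta/2$.

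On this event a neighbor of $i$ starts in slot 1, so $i$ is silent. Every neighbor of $i$ either starts in slot 1 or hears a start in that slot. Thus $\mathcal O_i=\{1\}$ and $b_i=q_i\ge q$. Also $j$ is active and $f_j(\mathcal X)\ge\phi(2C_2/\theta)$. We conclude that, in every session,

$$
\mathbb E_t[b_iY_j]\ge\tfrac14\,\theta\,\phi(2C_2/\theta)\,q^2. \tag{9}
$$

*5) Combining the bounds.* Take $L=\log(8n^2/\delta)$. If $K$ is large enough, (9) implies (6) for all pairs, and the error probability in step 2 is at most $\delta/2$. Lemma 3 fails with probability at most $\delta/2$. When $\hat G_D=G_D$, the computed estimates are those of Lemma 3. ∎

### C. Proof of Theorem 2

*1) The family.* Put $m=d+1$ and $g=n/(2m)$. Form $g$ groups, each consisting of two cliques $\mathcal C$ and $\mathcal C'$ of size $m$. Place each clique at a single point, with the two cliques of a group at distance 2 and different groups far apart.

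There are $M=gm^2\ge n$ pairs $e=(i,j)$ with $i\in\mathcal C$ and $j\in\mathcal C'$ in the same group. For $\nu\in\{0,1\}^M$, let $r_{ij}=1/2$ if $\nu_e=1$ and $r_{ij}=1/2+\epsilon$ otherwise. For active $i\in\mathcal C$ and active $j\in\mathcal C'$, set

$$
f_i(x)=2^{-|x\cap\mathcal C|},\qquad f_j(x)=2^{-|x\cap\mathcal C'|}\prod_{u\in x\cap\mathcal C}r_{uj}.
$$

The ACKs are independent given the active set. These are Rayleigh laws. Assumption 2 holds with $R=C=1$, $c=1/2$, $\eta=3$ and $\phi(y)=2^{-27y}$.

Estimates with error less than $\epsilon/2$ determine $\nu$, and so does $G_H$ when $\epsilon=1/2$. We may therefore assume that the scheme outputs $\hat\nu$ with $\mathbb P_\nu(\hat\nu=\nu)\ge1/2$ for all $\nu$.

*2) Bounding the divergences.* For Bernoulli distributions,

$$
D_{KL}(y\|y')\le\frac{(y-y')^2}{y'(1-y')}. \tag{10}
$$

When $\nu_e=1$, write $\nu-e$ for $\nu$ with that entry set to 0. This change affects only $Y_j$, and only when $i$ and $j$ are both active. It replaces $f=f_j(x)$ by $(1+2\epsilon)f\le1/2$. By (10), the divergence in such a session is at most $8\epsilon^2f$.

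Fix a pattern $x$ and a group. Let $v=|x\cap\mathcal C'|$, and let $\ell_j$ be the number of $i\in x\cap\mathcal C$ with $\nu_{ij}=1$. Summed over the pairs of this group with $\nu_e=1$, the divergence is at most

$$
8\epsilon^2\sum_{j\in x\cap\mathcal C'}2^{-v}\,\ell_j2^{-\ell_j}\le2\epsilon^2,
$$

because $\ell2^{-\ell}\le1/2$ for every integer $\ell\ge0$. This holds for every $x$. The chain rule therefore gives, for any adaptive scheme,

$$
\sum_{e:\,\nu_e=1}D_{KL}(\mathbb P_\nu\|\mathbb P_{\nu-e})\le2\epsilon^2gk .
$$

There are $2^{M-1}M$ choices of $(\nu,e)$ with $\nu_e=1$. The average divergence $\bar D$ over these choices thus satisfies $\bar D\le4\epsilon^2k/m^2$.

*3) Change of measure.* Data processing for the event $\{\hat\nu=\nu\}$ gives

$$
D_{KL}(\mathbb P_\nu\|\mathbb P_{\nu-e})\ge\frac12\log\frac1{\mathbb P_{\nu-e}(\hat\nu=\nu)}-\log2 .
$$

By Jensen's inequality, the average of $\mathbb P_{\nu-e}(\hat\nu=\nu)$ is at least $\frac14\exp(-2\bar D)$.

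On the other hand, for a fixed $\nu'=\nu-e$, the events $\{\hat\nu=\nu'+e\}$ are disjoint errors, so their probabilities sum to at most $1/2$. Summing over the $2^M$ values of $\nu'$ shows that the same average is at most $1/M$. Hence $\bar D\ge\frac12\log(M/4)$, and $k\ge m^2\log(n/4)/(8\epsilon^2)$. ∎

### D. Proof of Theorem 3

Multiply the inequality of Lemma 2 by $f_j(x)$ and sum over $x$ and $t$. This gives

$$
\sum_{t\le k}\mathbb E_t[b_iY_j]\ge\frac{\bar N_{ij}(k)}{\alpha W^\alpha},
$$

where $\bar N_{ij}$ is the sum of the conditional means of the terms of $N_{ij}$.

Apply Lemma 3, and apply (5) with $\lambda=1$ to every $N_{ij}$. The total failure probability is at most $6n^2e^{-L}=\delta$. In case 1 we have $\bar N_{ij}\ge(N_{ij}-L)/2$. In case 2 we have $\bar N_{ij}\ge\rho k/W$. In both cases $\bar N_{ij}\ge64\alpha W^\alpha L/\epsilon^2$, so (6) holds. ∎

### E. Proof of Theorem 4

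*1) The family.* Let $G_D$ consist of $M/W$ cliques of size $W$ and one star with center $o$ and $\alpha$ leaves. Transmissions of the star's APs always succeed, and ACKs are independent given the active set. Put $r=1-p_{\min}\ge1/2$, and let $\ell(x)$ be the number of leaves in $x$.

Under the reference law $\mathbb P_0$, every active clique AP succeeds with probability $\frac12r^{\ell(x)}$. For each of the $M$ clique APs $j$, define $\mathbb P_j$ by changing only the law of $j$, to

$$
f_j(x)=\tfrac12\,r^{\ell(x)+\mathbf 1\{o\in x\}-\mathbf 1\{\ell(x)<\alpha\}},\qquad j\in x .
$$

These values lie in $[2^{-\alpha-2},1]$. Adding $o$ multiplies $f_j$ by $r$, adding a leaf multiplies it by $r$ or $r^2$, and other APs have no effect. So every network in the family is $p_{\min}$-separated. The edge $(o,j)$ is present under $\mathbb P_j$ only.

*2) Every non-adjacent pair is served.* Call a counter *early* if it is at most $W/2$ and *late* otherwise. These events have probabilities at least $1/3$ and $1/2$.

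A clique AP, or the center, is silent if it is late and a fixed neighbor is early. The leaves are silent if they are all late and the center is early. So each AP is silent with probability at least $2^{-\alpha}/3$. Each AP is active with probability at least $1/W$. For $i$ and $j$ in different components, independence gives

$$
\mathbb P(X_i=0,X_j=1)\ge2^{-\alpha}/(3W).
$$

For two leaves, the same bound follows from the event that $T_j=T_o$ is early and all other leaves are late. Multiplying by $2^{-\alpha-2}$ proves part 1.

*3) Bounding the divergence.* In saturation, all leaves are active whenever $o$ is silent. The law of $Y_j$ is therefore the same under $\mathbb P_j$ and $\mathbb P_0$ unless $j$ and the whole star are active.

The whole star is active only if its $\alpha+1$ counters agree, which has probability $W^{-\alpha}$. Independently, $j$ is active with probability at most $2/W$, by (7) and symmetry. In that case the success probability changes from some $y\le1/2$ to $ry$. By (10), the divergence is at most $p_{\min}^2$. Over $k$ sessions,

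$$
D_{KL}(\mathbb P_j\|\mathbb P_0)\le2k\,p_{\min}^2W^{-\alpha-1}.
$$

This also bounds the mutual information between a uniformly chosen $j$ and the log. By Fano's inequality, identifying $j$ with probability at least $1/2$ requires information at least $\frac12\log(M/4)$. Part 2 follows. ∎

### F. Proof of Theorem 5

Fix distinct non-adjacent APs $i,j$, and let $\mathcal Z=\{v:T_v=1\}$. For $\mathcal H\subseteq\mathcal V\setminus(\bar{\mathcal N}_j\cup\{i\})$ with $|\mathcal H|\le2\kappa$, define

$$
\Delta(\mathcal H)=\mathbb P(Y_j=1\mid\mathcal H\cup\{j\}\subseteq\mathcal Z,\ i\notin\mathcal Z)-\mathbb P(Y_j=1\mid\mathcal H\cup\{i,j\}\subseteq\mathcal Z).
$$

Let $\mathcal U=(\mathcal S_j\cup\bar{\mathcal N}_j)\setminus\{i\}$. By separation, $f_j(x)$ depends only on $x\cap(\mathcal U\cup\{i\})$. Let $\mathcal D^*$ be a maximal independent subset of $\mathcal S_j\setminus\{i\}$, so that $|\mathcal D^*|\le\kappa$. Every member of $\mathcal U$ lies in or is adjacent to $\mathcal D^*\cup\{j\}$. In particular, $|\mathcal U|\le(\kappa+1)W$.

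Suppose $\mathcal H\supseteq\mathcal D^*$. Under either conditioning, $\mathcal X\cap\mathcal U=\mathcal Z\cap\mathcal U$. This set has the same distribution in both cases and is independent of $T_i$. Hence $\Delta(\mathcal H)=0$ if $i\notin\mathcal S_j$.

Now let $i\in\mathcal S_j$. Under the first conditioning, $T_i=\infty$ with probability at least $1-p$. Independently, with probability at least $(1-1/W)^{|\mathcal U|}\ge4^{-\kappa-1}$, the set $\mathcal Z\cap\mathcal U$ equals $(\mathcal H\cap\mathcal S_j)\cup\{j\}$. When both events occur, adding $i$ lowers the success probability by at least $p_{\min}f_{\min}$. Adding $i$ never raises it. Therefore

$$
\Delta(\mathcal H)\ge\gamma:=(1-p)\,4^{-\kappa-1}p_{\min}f_{\min}.
$$

Consider the statistic

$$
\min_{\mathcal D}\ \max_{\mathcal D'}\ \Delta(\mathcal D\cup\mathcal D'),
$$

where $\mathcal D$ and $\mathcal D'$ range over subsets of $\mathcal V\setminus(\bar{\mathcal N}_j\cup\{i\})$ of size at most $\kappa$. If $i\notin\mathcal S_j$, the choice $\mathcal D=\mathcal D^*$ shows that it is at most $0$. If $i\in\mathcal S_j$, the choice $\mathcal D'=\mathcal D^*$ shows that it is at least $\gamma$.

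The set $\mathcal Z$ is observed, since its members are exactly the APs that start in slot 1. Over all pairs there are $O(n^{2\kappa+2})$ conditional probabilities. Each conditioning event has probability at least $(p/W)^{2\kappa+2}$. By the Chernoff and Hoeffding bounds,

$$
k=O\big(\gamma^{-2}(W/p)^{2\kappa+2}\log(n/\delta)\big)
$$

sessions make all the empirical frequencies accurate to $\gamma/5$, with probability at least $1-\delta$. Thresholding the empirical statistic at $\gamma/2$ then recovers $G_H$. Direct enumeration gives the running time. ∎

### G. Proof of Theorem 6

Take three cliques $\mathcal C_0,\mathcal C_1,\mathcal C_2$ of size $d+1$, placed at three points at mutual distance 2. Fix $j\in\mathcal C_0$. In network $h\in\{1,2\}$, let $f_j(x)=2^{-|x\cap\mathcal C_h|}$ for $j\in x$, and let all other transmissions succeed. Then $\mathcal S_j=\mathcal C_h$. Under the uniform protocol with $W=d+1$, Assumption 2 holds with $R=C=1$, $c=p/2$, $\eta=3$ and $\phi(y)=2^{-27y}$.

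With continuous back-offs, a clique in which some AP has a packet has exactly one transmitter. Run both networks with the same queue states and back-offs. Their observations can be coupled to agree unless $\mathcal C_1$ or $\mathcal C_2$ has no packet in some session. The total variation distance is therefore at most $2k(1-p)^{d+1}$. Success probability $3/4$ in both networks requires this distance to be at least $1/2$. ∎
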